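# Sharp information bounds for exact linear observations and the Furstenberg problem for flats

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension and at growing precision, we determine the least mutual information between several signals and their exact linear observations, when the signals and the rows satisfy conditional Frostman conditions. As a consequence, we find the least Hausdorff dimension of a family of $d_1$-planes in $\mathbb R^d$ that has an $s$-dimensional subfamily inside each member of a $t$-dimensional family of $d_2$-planes, for all $0\le d_1<d_2<d$ and all $s,t$. The proof reduces information to sumsets of scales. It uses the planar theorem of Ren and Wang and Mann's density theorem.

## 1 Introduction

A block of exact linear observations describes an affine subspace through the signal. For Gaussian rows independent of the signal, the classical projection theorems govern the information in this subspace. Conditioning on a message can destroy both the Gaussian law and the independence. What may survive is a spread condition, saying that small cells have small probability. The localization arguments of [13] maintain such a condition for the signal and turn it into information estimates. Here we find exactly how much information spread conditions force, for any number of signals observed through the same rows.

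Fix $q,k,j\ge1$. The $j$ signals in $\mathbb R^{k+q}$ are the columns of a matrix with blocks $X\in\mathbb R^{k\times j}$ and $Y\in\mathbb R^{q\times j}$. We write the $q$ rows in reduced form $(-A\ \ I_q)$, so the matrix $B$ of labels satisfies
$$Y=AX+B.$$
Let $L\to\infty$, and let $[Z]_r$ be the array $Z$ with each entry rounded down to $\lfloor rL\rfloor$ binary places. The joint law of $(A,X,B)$ is arbitrary and may depend on $L$, with entries bounded independently of $L$. Put $P=[X,Y]_1$ and $\Pi=[A,B]_1$. Information is measured in bits.

We call $Z$ *$\lambda$-spread given $U$* if the following holds for each $r\in[0,1]$ and $\varepsilon>0$. With probability tending to one, the sampled value of $[Z]_r$ has conditional probability at most $2^{-(\lambda r-\varepsilon)L}$ given the sampled value of $U$.

The answer is a finite minimum. For $0\le\lambda\le qk$ and $0\le s\le kj$, put $\theta=(\lceil\lambda\rceil-\lambda+\lceil s\rceil-s-1)_+$ and
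$$C(\lambda,s)=\min\Big(\#\{(i,l):\lambda_i+s_l>k\}-\theta\,\mathbf 1\{\lambda_i+s_l=k+1\text{ for some }i,l\}\Big).\tag{1}$$
The minimum is over integers $\lambda_1,\dots,\lambda_q,s_1,\dots,s_j\in[0,k]$ with $\sum\lambda_i=\lceil\lambda\rceil$ and $\sum s_l=\lceil s\rceil$.

**Theorem 1.1 (Sharp information bound).** *Let $W$ take at most $2^{O(L)}$ values. If $A$ is $\lambda$-spread given $(P,W)$ and $X$ is $s$-spread given $(\Pi,W)$, then*
$$\liminf_{L\to\infty} I(P;\Pi\mid W)/L\ \ge\ C(\lambda,s).$$
*For every $\lambda$ and $s$, some sequence of laws with constant $W$ attains equality.*

When $W$ is a message computed from $\Pi$, the identity $I(P;W)=I(P;\Pi)-I(P;\Pi\mid W)$ turns this into an upper bound on what the message reveals. The dimensions are fixed throughout, unlike those in the memory bounds of [13, 17].

The equation $Y=AX+B$ also says that one flat contains another. This gives the main geometric result. We write $\dim$ for Hausdorff dimension, and all families are nonempty.

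**Theorem 1.2 (The Furstenberg problem for flats).** *Let $0\le d_1<d_2<d$, and put $j=d_1+1$, $k=d_2-d_1$, $q=d-d_2$. Let $0\le s\le kj$ and $0\le t\le q(k+j)$. Suppose that $\mathcal V$ is a family of affine $d_2$-planes in $\mathbb R^d$ with $\dim\mathcal V\ge t$. Suppose that $\mathcal E$ is a family of affine $d_1$-planes with $\dim\{E\in\mathcal E:E\subset V\}\ge s$ for every $V\in\mathcal V$. Then*
$$\dim\mathcal E\ge s+\Phi(s,t),\qquad \Phi(s,t)=\min_{0\le\lambda\le qk}\max\{C(\lambda,s),\,t-\lambda\}.$$
*For all these parameters, compact families attain equality.*

There is a dual statement. For a subspace $V$, let $\pi_V$ project each of $j$ points orthogonally onto $V$.

**Theorem 1.3 (Simultaneous projections).** *Let $0\le\lambda\le qk$ and $0\le t\le(k+q)j$. Let $K\subset(\mathbb R^{k+q})^j$ be Borel with $\dim K\ge t$. Let $\Omega$ be a family of $q$-dimensional subspaces of $\mathbb R^{k+q}$ with $\dim\Omega\ge\lambda$. Then*
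$$\sup_{V\in\Omega}\dim\pi_VK\ \ge\ \Psi(\lambda,t)=\min_{0\le s\le kj}\max\{C(\lambda,s),\,t-s\}.$$
*For all these parameters, compact sets attain equality.*

The case $j=1$ already contains two conjectured formulas. Theorem 1.2 shows that Gan's Furstenberg index [7] is the sharp bound in every Euclidean dimension and codimension. Theorem 1.3 proves the exceptional set conjecture of [2, Conjecture 1.5]. Section 6.3 derives both.

### 1.1 Why sumsets of scales control information

Suppose that a scalar $A$ has free binary digits only at relative positions in a finite union of intervals $D\subset[0,1]$, and $X$ only at positions in $E$. Up to carries, the digits of $AX$ lie in $D+E$. Giving $B$ free digits at those positions produces information $|(D+E)\cap[0,1]|\,L+o(L)$. In this example, spread means a lower density on every initial interval. The scalar bound $C(\lambda,s)=\min\{1,\lambda+s\}$, for $\lambda,s>0$, is then Mann's theorem.

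We prove that no joint law does better than such digit examples. The difficulty is that a level $\tau$ has many splittings $\tau=u+w$, and different entries of $AX$ need different ones. A single chain of localizations uses only one splitting at each level. We instead take an alternating sum of entropies along the entire staircase $u+w=\tau$. Its increment pays for the best splitting of every entry at once.

What remains is a matrix form of Mann's theorem. Only the total density over all entries is controlled, so an individual entry can be active at very irregular scales. We compress the sets of scales until only the corners of two Young diagrams can be irregular. Mann's theorem then accounts for these corners.

### 1.2 Context and external inputs

The planar Furstenberg problem was recorded by Wolff [18]. Orponen and Shmerkin [14] solved its regular case, and Ren and Wang [16] solved it in general. For points in higher-dimensional flats, Héra [10] gave general lower bounds, and Zahl [19] and Gan [8] determined the dimension of unions of whole lines and planes. Gan [7] found the exponents for all parameters over prime fields, assuming the planar bound there. Nie [12] proved the sharp Euclidean bound for hyperplanes. The recent papers [4, 15] treat higher-dimensional configurations under additional non-concentration assumptions.

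For projections of points, Cholak, Csörnyei, Lutz, Lutz, Mayordomo, and Stull [2] proved the sharp exceptional set bound when $q=1$ or $k=1$. Gan [9] studied typical projections of families of lines. We know of no earlier sharp bound for general families of flats inside flats.

Several ideas below have earlier sources. From [13] we take the formulation through spread conditional laws, and the restoration of spread at a depth that optimizes a score. Similar decompositions of scales occur in [14]. Our boxes are matrix versions of the phase-space rectangles of Cohen, Pohoata, and Zakharov [3]. That multiplication shifts branching scales is central to Bourgain's ring theorem [1]. Our compressions combine Dyson's transform [5] with the shifting familiar from the Kruskal–Katona theorem.

The proof has two substantial inputs, stated where they are used: the discretized planar theorem [16, Theorem 4.1] and Mann's theorem [11].

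### 1.3 Order of the proof

Section 2 sets up limiting entropies and proves the scalar case. Section 3 reduces information to sumsets. Section 4 proves the sumset inequality and can be read independently. Section 5 combines them. Section 6 passes to Hausdorff dimension and constructs the extremal examples.

## 2 Observation systems and information

Put $\delta=2^{-L}$. A *variable* is a sequence of discrete random variables with at most $2^{O(L)}$ values. Let $\iota(U)$ be minus the logarithm of the probability of the sampled value. If $U$ has $R$ values, then
$$\Pr\{\iota(U)>\log R+x\}\le2^{-x}.\tag{2}$$

Call $U$ *stable* if $\iota(U)/L$ converges in probability to a constant $h(U)$. By (2), the Shannon entropy then satisfies $H(U)/L\to h(U)$. For variables whose tuples are stable, the resulting conditional entropy $h(U\mid V)$ and mutual information $\mathcal I(U;V\mid W)$ therefore obey the Shannon inequalities.

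We say that $V$ *determines* $U$ if each value of $V$ is compatible with $O(1)$ values of $U$. This implies $h(U\mid V)=0$.

**Lemma 2.1 (Stabilization).** *Conditioning on events of probability $2^{-o(L)}$ changes each $\iota(U)$ by $o(L)$, in conditional probability. Given countably many variables, one can pass to a subsequence and condition so that all their finite tuples are stable. The probabilities of the conditioning events can be made to decay arbitrarily slowly.*

*Proof.* Let $p,p'$ be the laws of $U$ before and after conditioning on an event $G$. Then $p'\le p/\Pr(G)$, and the values with $p'<2^{-x}p$ have $p'$-mass at most $2^{-x}$. This proves the first assertion.

List the tuples, and record $\iota/L$ to accuracy $1/n$ for the first $n$ of them. By (2), outside an event of vanishing probability, the number of possible records is bounded in terms of $n$. Condition on the likeliest record and let $n$ grow slowly with $L$. Finally, pass to a subsequence along which each recorded number converges. ∎

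We apply this lemma whenever new variables appear. Slow decay preserves earlier limits and spread hypotheses. Truncations at levels $r,r'$ differ by $O(|r-r'|L+1)$ bits. Hence stability at rational levels gives stability at all levels, and the entropies of truncations are Lipschitz in the levels.

A *system* consists of bounded random matrices $A,X$, a random matrix $B$ with entries of size $2^{O(L)}$, the matrix $Y=AX+B$, and a side variable $W$. Write $P_r=[X,Y]_r$ and $\Pi_r=[A,B]_r$. The *information* of the system is $\mathcal I(P;\Pi\mid W)$, and its *profiles* are
$$h([A]_r\mid P,W),\qquad h([X]_r\mid\Pi,W)\qquad(0\le r\le1).$$
It is *$(\lambda,s)$-spread* if these are at least $\lambda r$ and $sr$.

Both $P$ and $\Pi$ determine $[B]_0$. Adjoining $[B]_0$ to $W$ and subtracting it from $B$ and $Y$ preserves the profiles and does not increase the information. In lower bounds we may thus assume that $B$ is bounded.

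**Rescaling.** For $u,w\ge0$ and $u+w<v\le1$, put
$$\begin{aligned}A'&=\delta^{-u}(A-[A]_u),& B'&=\delta^{-u-w}(B+A[X]_w),\\ X'&=\delta^{-w}(X-[X]_w),& Y'&=\delta^{-u-w}\big(Y-[A]_u(X-[X]_w)\big).\end{aligned}\tag{3}$$
Then $Y'=A'X'+B'$. Let $P',\Pi'$ be the truncations of $(X',Y')$ and $(A',B')$ at precision $\delta^{v-u-w}$. Given $([A]_u,[X]_w)$, the variable $P_v$ determines $P'$, and $\Pi_v$ determines $\Pi'$.

**The planar input.** A set of dyadic $\delta$-squares is a *$(\delta,t,R)$-set* if each ball of radius $\rho\in[\delta,1]$ meets at most a fraction $R\rho^t$ of them. A *dyadic tube* is the union of the lines whose slope and intercept lie in one $\delta$-square, with slopes in $[-1,1]$. We identify the tube with that square.

**Theorem 2.2 (Ren and Wang [16, Theorem 4.1]).** *For $\sigma\in(0,1]$, $t\in(0,2]$, and $\varepsilon>0$, there is $\eta>0$ such that the following holds for small $\delta$. Suppose that each square of a $(\delta,t,\delta^{-\eta})$-set in $[0,1)^2$ is met by a $(\delta,\sigma,\delta^{-\eta})$-set of $M$ dyadic tubes. Then at least $\delta^{-\min\{t,(\sigma+t)/2,1\}+\varepsilon}M$ distinct tubes occur.*

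**Lemma 2.3 (Scalar systems).** *Let $q=k=j=1$, $0\le\kappa<1/4$, and $\nu,\sigma\in(\sqrt\kappa,1]$. If the profiles are at least $\nu r-\kappa$ and $\sigma r-\kappa$, then the information is at least $\min\{1,\nu+\sigma\}-4\sqrt\kappa$.*

*Proof.* First let $\kappa=0$. By (3) with $u=w=0$ and the normalization of $B$, assume $A,X,B\in[0,1)$. We claim that, for $t\in(0,2]$,
$$h(\Pi_r\mid W)\ge tr\ \text{ for all }r\quad\Longrightarrow\quad\mathcal I(P;\Pi\mid W)\ge\min\{t,(\sigma+t)/2,1\}.\tag{4}$$

The point $(A,B)$ lies on the line of slope $-X$ and intercept $Y$. Regard $\Pi$ as a square and $P$ as a tube meeting it. Fix a small $\eta>0$. Call an outcome typical if $|\iota/L-h|\le\eta$ for every tuple of the variables $W,P,\Pi,\Pi_r,[X]_r$ with $r\in\eta\mathbb Z\cap[0,1]$. Fix a value of $W$ under which typical outcomes have probability at least $3/4$. Keep the squares under which they have conditional probability at least $1/2$.

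The kept squares have total probability at least $1/2$, and each has probability $\delta^{h(\Pi\mid W)+O(\eta)}$. A $\delta^r$-square containing one has probability at most $\delta^{tr-O(\eta)}$. They therefore form a $(\delta,t,\delta^{-O(\eta)})$-set. In the same way, the tubes occurring typically with a kept square form a $(\delta,\sigma,\delta^{-O(\eta)})$-set of size $\delta^{-h(P\mid\Pi,W)+O(\eta)}$. Trim these sets to a common size. At most $\delta^{-h(P\mid W)-O(\eta)}$ tubes are typical. Theorem 2.2 now gives (4) as $\eta\to0$.

Put $c=\inf_{0<v\le1}\mathcal I(P_v;\Pi_v\mid W)/v$. Then
$$h(\Pi_r\mid W)=\mathcal I(P_r;\Pi_r\mid W)+h(\Pi_r\mid P_r,W)\ge(c+\nu)r,$$
so $c+\nu\le2$. Applying (4) at every precision $\delta^v$ gives $c\ge\min\{c+\nu,(\sigma+c+\nu)/2,1\}$. Hence $c\ge\min\{1,\nu+\sigma\}$.

For $\kappa>0$, let $u$ minimize $h([A]_r\mid P,W)-(\nu-\sqrt\kappa)r$ over $r\in[0,1]$. Comparison with $r=0$ gives $u\le\sqrt\kappa$. Choose $w\le\sqrt\kappa$ in the same way for $X$. Rescale by (3) with $v=1$, and adjoin $[A]_u,[X]_w$ to $W$. The new system is $(\nu-\sqrt\kappa,\sigma-\sqrt\kappa)$-spread. The adjoined variables are functions of $\Pi$ and of $P$, respectively, so they do not increase the information. The original information is thus at least $(1-2\sqrt\kappa)\min\{1,\nu+\sigma-2\sqrt\kappa\}$, which suffices. ∎

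## 3 From information to sumsets of scales

For $a,b\in[0,1]$, put $a\oplus b=\min\{1,a+b\}$ if both are positive, and $a\oplus b=0$ otherwise. Indices $i,m,l$ range over $1,\dots,q$, over $1,\dots,k$, and over $1,\dots,j$. The next theorem needs no spread hypothesis.

**Theorem 3.1 (Reduction to scales).** *For every system there are measurable functions $\alpha_{im},\beta_{ml},\gamma_{il}:[0,1]\to[0,1]$ with the following properties. The two profiles equal $\sum\int_0^r\alpha_{im}$ and $\sum\int_0^r\beta_{ml}$. The information is at least $\sum\int_0^1\gamma_{il}$. For all $i,m,l$ and almost every $(u,w)$ with $u+w<1$,*
$$\gamma_{il}(u+w)\ge\alpha_{im}(u)\oplus\beta_{ml}(w).\tag{5}$$

We first divide each profile among the entries. We then bound the information by a staircase sum, and estimate its terms using Lemma 2.3. Assume that $B$ is bounded. All entropies in this section are conditional on $W$.

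### 3.1 Local densities of the entries

Order the entries of $A$ by increasing $i$, and within a row by increasing $m$. Order those of $X$ by increasing $l$, and within a column by *decreasing* $m$. Write $A^e$ for the $e$th entry, and $A^{<e}$ for its predecessors.

**Lemma 3.2 (Local densities).** *There are functions $\alpha_e:[0,1]\to[0,1]$ with $\sum_e\int_0^r\alpha_e=h([A]_r\mid P)$, and nonnegative functions $\kappa_N\to0$ in $L^1[0,1]$, with the following property. If $[u,v)$ is an interval of the grid of mesh $1/N$ and $u^*\in[u,v)$, then*
$$h\big([A^e]_r\mid[A]_u,[A^{<e}]_v,P\big)\ge\alpha_e(u^*)(r-u)-\kappa_N(u^*)/N\qquad(u\le r\le v).$$
*The same holds for $X$ given $\Pi$, with functions $\beta_e$ and $\kappa'_N$.*

*Proof.* Put $F_e(u,v)=h([A^{\le e}]_v\mid[A]_u,P)$. The chain rule gives $F_e(u,v)\ge F_e(u,r)+F_e(r,v)$, with equality when $e=qk$. Sums of $F_e$ over partitions of $[u,v]$ therefore decrease under refinement. Their infimum $M_e(u,v)$ is additive in the interval. The bounds $0\le F_e-F_{e-1}\le v-u$ pass to this limit. Thus $M_e-M_{e-1}=\int_u^v\alpha_e$ for some $0\le\alpha_e\le1$, and these functions have the required sum.

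The entropy in the statement is at least
$$F_e(u,r)+F_{e-1}(r,v)-F_{e-1}(u,v)\ \ge\ \int_u^r\alpha_e-(F_{e-1}-M_{e-1})(u,v).$$
We may therefore take
$$\kappa_N(u^*)=N\sum_e\Big((F_e-M_e)(u,v)+\int_u^v|\alpha_e-\alpha_e(u^*)|\Big).$$
Since $F_e$ is Lipschitz, any fixed partition can be moved onto the grid at cost $O(1/N)$. The sums of $F_e$ over the grids consequently converge to $M_e(0,1)$. This handles the first term in $\int\kappa_N$. The second tends to zero by continuity of translation in $L^1$. ∎

### 3.2 The staircase sum

Fix $N$. In this subsection and the next, $u,w,n$ are nonnegative integers and $\langle Z\rangle_u=[Z]_{u/N}$. Put $\zeta_w=B+A\langle X\rangle_w$. For $n\le u+w$, define the *box*
$$G(u,w,n)=\big(\langle A\rangle_u,\langle X\rangle_w,\langle\zeta_w\rangle_n\big),\qquad f(u,w,n)=h(G(u,w,n)).$$
The reason for the condition $n\le u+w$ is the identity
$$\zeta_{w+1}-\zeta_w=\langle A\rangle_u\big(\langle X\rangle_{w+1}-\langle X\rangle_w\big)+O(\delta^{(u+w)/N}).\tag{6}$$
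Given $\langle A\rangle_u$ and $\langle X\rangle_{w+1}$, corresponding entries of $\langle\zeta_w\rangle_n$ and $\langle\zeta_{w+1}\rangle_n$ thus determine each other. Increasing $u$ or $w$ in a box amounts to adjoining digits of $A$ or $X$.

Order the entries $e=(i,l)$ of $\zeta_w$ lexicographically. For $1\le n\le u+w$, put
$$z_e(u,w,n)=h\big(\langle\zeta_w^e\rangle_n\mid G(u,w,n-1),\langle\zeta_w^{<e}\rangle_n\big).$$
These numbers lie in $[0,1/N]$, and their sum over $e$ is $f(u,w,n)-f(u,w,n-1)$. By (6), each is nonincreasing in $u$ and in $w$.

**Lemma 3.3 (Every entry uses its best splitting).**
$$\mathcal I(P;\Pi)\ \ge\ \sum_{n=1}^N\sum_e\ \max_{u+w=n}z_e(u,w,n).$$

*Proof.* Define
$$J_n=\sum_{u=0}^nf(u,n-u,n)-\sum_{u=1}^nf(u,n+1-u,n).$$
Then $J_0=0$. To bound $J_N$, put $G_u=G(u,N-u,N)$. The boxes $G_0$ and $G_N$ are equivalent to $P$ and $\Pi$, and $(G_{u-1},G_u)$ is equivalent to $G(u,N+1-u,N)$. The inequality
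$$h(G_0,G_N)\le h(G_0)+\sum_{u=1}^Nh(G_u\mid G_{u-1})$$
therefore reads $J_N\le\mathcal I(P;\Pi)$.

In $J_n$, replace each $f(\cdot,\cdot,n)$ by $f(\cdot,\cdot,n-1)+\sum_ez_e$. Regrouping gives
$$\begin{aligned}J_n-J_{n-1}={}&\sum_e\Big(\sum_{u=0}^nz_e(u,n-u,n)-\sum_{u=1}^nz_e(u,n+1-u,n)\Big)\\&+\sum_{u+w=n-1}\mathcal I\big(\langle A\rangle_{u+1};\langle X\rangle_{w+1}\mid G(u,w,n-1)\big).\end{aligned}$$
Here each mutual information equals $f(u+1,w,\cdot)+f(u,w+1,\cdot)-f(u,w,\cdot)-f(u+1,w+1,\cdot)$ at level $n-1$. These terms are nonnegative.

Fix $e$ and any $u_0\in\{0,\dots,n\}$. By monotonicity, the subtracted term with index $u$ is at most each of the positive terms with indices $u-1$ and $u$. Cancel it against the first when $u\le u_0$, and against the second when $u>u_0$. The term $z_e(u_0,n-u_0,n)$ remains. Choose $u_0$ separately for each $e$ and $n$, and sum. ∎

### 3.3 The entropy in one box

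For $u+w<N$, define
$$\Delta(u,w)=\mathcal I\big(\langle A\rangle_{u+1};G(u,w+1,u+w+1)\mid G(u,w,u+w)\big).$$
For fixed $u$, each box $G(u,w,u+w)$ determines the one before it. The chain rule gives $\sum_w\Delta(u,w)\le h(\langle A\rangle_{u+1}\mid\langle A\rangle_u)\le qk/N$. Hence
$$\sum_{u,w}\Delta(u,w)\le qk.\tag{7}$$
There are about $N^2/2$ terms, so most are much smaller than $1/N$.

**Lemma 3.4 (One box).** *Let $u=\lfloor Nu^*\rfloor$, $w=\lfloor Nw^*\rfloor$, and $n=u+w+1\le N$. Put $\kappa=\max\{\kappa_N(u^*),\kappa_N'(w^*)\}$. If $\kappa<1/4$ and both $\alpha_{im}(u^*)$ and $\beta_{ml}(w^*)$ exceed $\sqrt\kappa$, then*
$$Nz_{il}(u+1,w,n)\ge\alpha_{im}(u^*)\oplus\beta_{ml}(w^*)-4\sqrt\kappa-N\Delta(u,w).$$

*Proof.* Rescale by (3) at levels $u/N,w/N,n/N$, and condition throughout on $G(u,w,n-1)$. As variables, rescaled entries stand for their truncations at precision $\delta^{1/N}$. Let $A'_<$ and $X'_<$ be the entries preceding $A'_{im}$ and $X'_{ml}$. Let $W'$ consist of $A'_<$, $X'_<$, the rows of $B'$ before $i$, and the columns of $Y'$ before $l$. The scalars
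$$a=A'_{im},\quad x=X'_{ml},\quad b=B'_{il}+\sum_{m'>m}A'_{im'}X'_{m'l},\quad y=Y'_{il}-\sum_{m'<m}A'_{im'}X'_{m'l}$$
satisfy $y=ax+b$. The equation $Y'=A'X'+B'$ and our two orders give three facts.

1. $(P',A'_<)$ determines $(W',x,y)$.
2. $(\Pi',X'_<)$ determines $(W',a,b)$.
3. $(A',W')$ determines the entries of $B'$ preceding $(i,l)$. Together with $B'_{il}$, it determines $(a,b)$.

The pair $(P,\langle A\rangle_u)$ determines the conditioning box and $P'$. Likewise $(\Pi,\langle X\rangle_w)$ determines that box and $\Pi'$. By facts 1 and 2, Lemma 3.2 bounds the profiles of the scalar system with side variable $W'$. Lemma 2.3 yields
$$N\,\mathcal I(x,y;a,b\mid W')\ge\alpha_{im}(u^*)\oplus\beta_{ml}(w^*)-4\sqrt\kappa.$$

By facts 1 and 3,
$$\mathcal I(x,y;a,b\mid W')\le\mathcal I(P';A'\mid W')+h(B'_{il}\mid A',W'),$$
and the last term is at most $z_{il}(u+1,w,n)$. Fact 1 also gives
$$\mathcal I(P';A'\mid W')\le h(A'\mid A'_<)-h(A'\mid P',A'_<)\le\mathcal I(P';A').$$
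Finally,
$$Y-\langle A\rangle_u(X-\langle X\rangle_w)=\zeta_{w+1}-\langle A\rangle_u(\langle X\rangle_{w+1}-\langle X\rangle_w)+O(\delta^{n/N}).$$
Thus $G(u,w+1,n)$ determines $P'$, and $\mathcal I(P';A')\le\Delta(u,w)$. ∎

*Proof of Theorem 3.1.* On $[(n-1)/N,n/N)$, set $\gamma^N_{il}=N\max_{u+w=n}z_{il}(u,w,n)$. These functions take values in $[0,1]$. Let $\gamma_{il}$ be their weak limits along a common subsequence. Lemma 3.3 gives the information bound.

On the triangle $u^*+w^*<1$, put
$$g_N(u^*,w^*)=\gamma^N_{il}\big((\lfloor Nu^*\rfloor+\lfloor Nw^*\rfloor)/N\big).$$
Testing against continuous functions and using Riemann sums shows that $g_N$ converges weakly to $\gamma_{il}(u^*+w^*)$. By (7), the integral of $N\Delta(\lfloor Nu^*\rfloor,\lfloor Nw^*\rfloor)$ is at most $qk/N$. Lemmas 3.2 and 3.4 then show that $(\alpha_{im}\oplus\beta_{ml}-g_N)_+\to0$ in measure. These functions are bounded, so (5) follows. ∎

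## 4 A matrix form of Mann's theorem

An *interval array of length $T$* consists of sets $D_{im},E_{ml}\subset[0,\infty)$. Each is a finite union of intervals $[a,b)$ and contains $[T,\infty)$. Put
$$\Gamma_{il}=\bigcup_m(D_{im}+E_{ml}).$$
The *cost* of the array is $\sum|\Gamma_{il}\cap[0,T)|$. The array is *$(\lambda,s)$-dense* if the two *surpluses*
$$\sum|D_{im}\cap[0,r)|-\lambda r,\qquad\sum|E_{ml}\cap[0,r)|-sr$$
are nonnegative for $0\le r\le T$.

**Theorem 4.1 (Matrix sumsets).** *Every $(\lambda,s)$-dense array of length $T$ has cost at least $C(\lambda,s)\,T$.*

### 4.1 Two counting lemmas

**Lemma 4.2 (Removing excess).** *Let integers $\lambda_i,s_l\in[0,k]$ have sums at least $\lceil\lambda\rceil$ and $\lceil s\rceil$, with combined excess $e$. Let $Q=\#\{(i,l):\lambda_i+s_l>k\}$. Suppose that $p$ pairs, with distinct $i$ and distinct $l$, satisfy $\lambda_i+s_l=k+1$. Then*
$$C(\lambda,s)\le Q-p\ \text{ if }e\ge p,\qquad C(\lambda,s)\le Q-e-\theta\ \text{ if }e<p.$$
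*Moreover, $C$ is nondecreasing in each variable, and $C,\Phi,\Psi$ are lower semicontinuous.*

*Proof.* In $\min\{e,p\}$ of the pairs, lower $\lambda_i$ or $s_l$ by one, staying within the excess on each side. Each such pair leaves the count. If $e\ge p$, remove the remaining excess arbitrarily. If $e<p$, an untouched pair supplies the term $\theta$ in (1).

For monotonicity, decrease $(\lambda,s)$. If neither ceiling changes, then $\theta$ does not decrease. Otherwise apply the first bound, with $p\le1$, to a minimizer for the original parameters. Finally, $C$ is continuous on products of intervals $(n-1,n]$. Together with monotonicity, this gives lower semicontinuity. The minima defining $\Phi$ and $\Psi$ inherit it. ∎

Mann's theorem [11] says the following. Let $\mathsf A,\mathsf B$ be sets of nonnegative integers containing $0$. If $\#(\mathsf A\cap[1,n])\ge\nu n$ and $\#(\mathsf B\cap[1,n])\ge\sigma n$ for all $n$, then $\#((\mathsf A+\mathsf B)\cap[1,n])\ge\min\{1,\nu+\sigma\}n$ for all $n$. We need a version with multiplicities.

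**Lemma 4.3 (Integer multiplicities).** *Let $a,x,y$ be integer-valued, right-continuous step functions on $[0,T)$, and let $\nu,\sigma\in(0,1]$. Suppose that $\int_0^ra\ge\nu r$ and $\int_0^rx\ge\sigma r$ for all $r$, and that*
$$y(u+w)\ge a(u)+x(w)-1\qquad(u+w<T).$$
*Then $\int_0^Ty\ge\min\{1,\nu+\sigma\}\,T$.*

*Proof.* Take $T=1$. For $\tau>0$, the integer $a(u)+x(\tau-u)$ has positive average over $0<u<\tau$. Hence $y\ge0$.

For a nonnegative integer-valued step function $g$, let $S(g)$ be the set of $r\in(0,1)$ with $\int_u^rg\ge r-u$ for some $u<r$. This is a finite union of intervals. The running minimum of $\int_0^r(g-1)$ has slope $0$ on $S(g)$ and slope $-1$ elsewhere. Therefore
$$|S(g)\cap[0,r]|=\min_{0\le u\le r}\Big(\int_0^ug+r-u\Big).$$
In particular, $D=S(a_+)$ and $E=S(x_+)$ have densities at least $\nu$ and $\sigma$ on every initial interval, and $|S(y)|\le\int y$.

We claim that $(D+E)\cap(0,1)\subset S(y)$. Take $r\in D$ and $r'\in E$ with $r+r'<1$, and with witnesses $u$ and $w$. Let $u_1=\sup\{v<r:a(v)\ge1\}$ and $w_1=\min\{v\ge w:x(v)\ge1\}$. The hypothesis gives $y(v+w_1)\ge a_+(v)$ on $[u,u_1)$ and $y(u_1+v)\ge x_+(v)$ on $[w_1,r')$. The arguments of $y$ fill two disjoint subintervals of $[u+w,r+r')$. The integral of $y$ over that interval is thus at least $(r-u)+(r'-w)$, as claimed.

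Let $\mathsf A$ consist of $0$, all $n>N$, and all $n$ for which $((n-1)/N,n/N]$ meets $D$. Define $\mathsf B$ from $E$ in the same way. These sets satisfy Mann's hypotheses. If $n\le N$ lies in $\mathsf A+\mathsf B$, then $n/N$ is within $2/N$ of $D+E$. Letting $N\to\infty$ gives $|(D+E)\cap(0,1)|\ge\min\{1,\nu+\sigma\}$. ∎

### 4.2 Compressing a counterexample

We begin the proof of Theorem 4.1. Assume $\lambda,s>0$, write $C=C(\lambda,s)$, and rescale to $T=1$. A *late start* is a left endpoint in $(0,T)$ of a maximal interval of one of the sets. We count late starts separately for each set.

Suppose that the theorem fails. Choose a counterexample with the least number $M$ of late starts, and let $c_0<C$ be its cost. Among dense arrays with at most $M$ late starts and cost at most $c_0$, minimize
$$\mathsf R=\sum(i+m)\,|D_{im}\cap[0,1)|+\sum(l-m)\,|E_{ml}\cap[0,1)|.$$
The minimum exists because the number of endpoints is bounded. When the endpoints converge, density persists and $\mathsf R$ converges, while neither the cost nor the number of late starts can increase in the limit. Fix a minimizer.

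**Lemma 4.4 (Strict surplus).** *Both surpluses of the minimizer are positive on $(0,1)$.*

*Proof.* By symmetry, consider the $D$ surplus. Suppose that it vanishes at a late start $r$ of a $D$ set. Form two arrays:
$$\big(D\cup[r,\infty),\ E\cup[r,\infty)\big),\qquad\big((D-r)\cap[0,\infty),\ E\cup[1-r,\infty)\big).$$
They are dense, have lengths $r$ and $1-r$, and each has fewer than $M$ late starts. Their costs are bounded by the parts of the original cost in $[0,r)$ and $[r,1)$. The original cost is then at least $C$, a contradiction.

Near any other zero in $(0,1)$, the surplus is concave and nonnegative, so it vanishes identically there. The zero set is thus open and closed in $(0,1)$. If it is nonempty, each $\tau\in[0,1)$ belongs to exactly $\lambda$ of the $D$ sets. Put $\lambda_i=\#\{m:\tau\in D_{im}\}$ and $s_l=\#\{m:0\in E_{ml}\}$. Density gives $\sum s_l\ge\lceil s\rceil$, and $\lambda_i+s_l>k$ forces $\tau\in\Gamma_{il}$. By Lemma 4.2, the cost is again at least $C$. ∎

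Consider the following *families* of ordered pairs $(F,F')$.

- For a fixed $i<q$: the pairs $(D_{im},D_{i+1,m})$ for all $m$.
- For a fixed $l<j$: the pairs $(E_{ml},E_{m,l+1})$ for all $m$.
- For a fixed $m<k$: the pairs $(D_{im},D_{i,m+1})$ for all $i$, together with $(E_{m+1,l},E_{ml})$ for all $l$.

**Lemma 4.5 (Saturation).** *In the minimizer, every such pair satisfies $F\supset[\min F',\infty)$.*

*Proof.* For $v\ge0$, apply the transform
$$(F,F')\longmapsto\big(F\cup(F'+v),\ F'\cap(F-v)\big)\tag{8}$$
simultaneously to one family. It removes $F'\setminus(F-v)$ from $F'$, translates it by $v$, and places it in gaps of $F$. These gaps lie in $[0,1)$. Thus $\mathsf R$ decreases by the total measure moved.

The cost does not increase. For the first family, the new sets $\Gamma_{il}$ and $\Gamma_{i+1,l}$ are contained in the transform (8) of the old ones. That transform only moves mass to the right. The second family is symmetric. For the third, the new sets $D_{im}+E_{ml}$ and $D_{i,m+1}+E_{m+1,l}$ lie in the union of the two old ones, because the shifts $v$ and $-v$ cancel.

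With $v=0$, the surpluses are unchanged and the number of late starts does not increase. Minimality gives $F'\subset F$ for all pairs.

Suppose that the conclusion fails in some family. For each bounded maximal interval $[a,c)$ of an $F'$ in this family, let $g$ be the right endpoint of the maximal interval of $F$ containing it. At least one $g$ is finite. Let $v_0$ be the least value of $g-c$, and apply (8) with $v=v_0+\eta$.

For small $\eta>0$, the only effect is to move $[c-\eta,c)$ from $F'$ to $[g,g+\eta)$ in $F$, for each interval with $g-c=v_0$. No late start is created. Since $0<c\le g<1$, the surpluses change by $O(\eta)$, and only on a fixed compact subset of $(0,1)$. By Lemma 4.4 the array stays dense. But $\mathsf R$ has decreased, a contradiction. ∎

### 4.3 Closing the sumset bound

*Proof of Theorem 4.1.* For the minimizer, put
$$a(u)=\#\{(i,m):u\in D_{im}\},\quad x(w)=\#\{(m,l):w\in E_{ml}\},\quad y(\tau)=\#\{(i,l):\tau\in\Gamma_{il}\}.$$
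Let $T_0\in[0,1]$ be least such that $y\ge C$ on $[T_0,1)$. Then $T_0>0$, and it suffices to prove $\int_0^{T_0}y\ge CT_0$.

Fix $u+w<T_0$. Call $D_{im}$ *started* if its minimum is at most $u$, and $E_{ml}$ started if its minimum is at most $w$. By Lemma 4.5, the started sets form Young diagrams
$$\{(i,m):m\le\lambda_i\},\qquad\{(m,l):m>k-s_l\}.$$
Density near zero shows that their sizes are at least $\lceil\lambda\rceil$ and $\lceil s\rceil$. Define $Q$ and $e$ as in Lemma 4.2.

A started set $F$ is a *corner* if no pair $(F,F')$ has $F'$ started. Call $(i,l)$ *critical* if $D_{im}$ and $E_{ml}$ are both corners for some $m$. Critical pairs satisfy $\lambda_i+s_l=k+1$, and they have distinct $i$ and distinct $l$. Let $p$ be their number.

Every other pair counted by $Q$ has started sets $D_{im},E_{ml}$, one of which is not a corner. By Lemma 4.5, either $D_{im}\supset[u,\infty)$ or $E_{ml}\supset[w,\infty)$. In both cases $\Gamma_{il}\supset[u+w,\infty)$. Hence $y\ge Q-p$ on $[u+w,1)$, and the choice of $T_0$ forces $Q-p<C$. Lemma 4.2 gives $e<p$, and therefore
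$$Q-e\ge C^*:=\lceil C+\theta\rceil.$$

A critical pair contributes to $y(u+w)$ unless its $D$ corner misses $u$ or its $E$ corner misses $w$. Consequently
$$\begin{aligned}y(u+w)&\ge Q-\Big(\sum\lambda_i-a(u)\Big)-\Big(\sum s_l-x(w)\Big)\\&\ge C^*+(a(u)-\lceil\lambda\rceil)+(x(w)-\lceil s\rceil).\end{aligned}$$
Apply Lemma 4.3 on $[0,T_0)$ to the functions $a-\lceil\lambda\rceil+1$, $x-\lceil s\rceil+1$, and $y-C^*+1$. The densities are $\nu=\lambda-\lceil\lambda\rceil+1$ and $\sigma=s-\lceil s\rceil+1$, and $\min\{1,\nu+\sigma\}=1-\theta$. We obtain $\int_0^{T_0}y\ge(C^*-\theta)T_0\ge CT_0$. This contradicts $c_0<C$. ∎

## 5 The information bound

Theorem 3.1 produces fractional densities, whereas Theorem 4.1 concerns sets. We encode a density by intervals that repeat with a short period.

**Proposition 5.1.** *Every $(\lambda,s)$-spread system has information at least $C(\lambda,s)$.*

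*Proof.* Assume $\lambda,s>0$, and take the functions of Theorem 3.1. Fix an integer $M$. For $1\le a\le M$, choose a compact set $K^a_{im}\subset(0,1)$ of Lebesgue density points of $\{\alpha_{im}\ge a/M\}$, omitting measure at most $M^{-2}$. Choose $\widetilde K^b_{ml}$ from $\beta_{ml}$ in the same way.

If $\tau\in K^a_{im}+\widetilde K^b_{ml}$, then a set of $u$ of positive measure satisfies $\alpha_{im}(u)\ge a/M$ and $\beta_{ml}(\tau-u)\ge b/M$. By (5) and Fubini's theorem, $\gamma_{il}(\tau)\ge\min\{1,(a+b)/M\}$ for almost every such $\tau<1$.

Enlarge each compact set to a finite union of half-open intervals in a small neighborhood of it. By compactness, the sumsets gain arbitrarily little measure. With $\{\cdot\}$ denoting fractional part, put
$$D_{im}=[1,\infty)\cup\bigcup_a\big\{u\in K^a_{im}:\{Nu\}<a/M\big\},$$
and define $E_{ml}$ likewise. Every $\tau<1$ in $D_{im}+E_{ml}$ lies in some $K^a_{im}+\widetilde K^b_{ml}$ with $\{N\tau\}<(a+b)/M$.

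Given $\varepsilon>0$, take $M$ large, then the neighborhoods small, then $N$ large. Equidistribution of $\{Nu\}$ on intervals shows that both surpluses are at least $-\varepsilon$, and that the cost is at most $\sum\int\gamma_{il}+\varepsilon$.

Let $u_0\in[0,1]$ minimize the $D$ surplus for the exponent $\lambda-\sqrt\varepsilon$, and choose $w_0$ likewise for $s-\sqrt\varepsilon$. Both are at most $\sqrt\varepsilon$. Translate the sets by $-u_0$ and $-w_0$, and truncate at length $1-u_0-w_0$. This gives a $(\lambda-\sqrt\varepsilon,s-\sqrt\varepsilon)$-dense array of no greater cost. Theorem 4.1 yields
$$\sum\int_0^1\gamma_{il}+\varepsilon\ge(1-2\sqrt\varepsilon)\,C(\lambda-\sqrt\varepsilon,s-\sqrt\varepsilon).$$
Let $\varepsilon\to0$ and use lower semicontinuity. ∎

*Proof of the lower bound in Theorem 1.1.* Suppose that the lower limit is less than some $c<C(\lambda,s)$. The random quantity
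$$Z=\iota(P,W)+\iota(\Pi,W)-\iota(P,\Pi,W)-\iota(W)$$
has mean $I(P;\Pi\mid W)$. Since $\mathbb E\,2^{-Z}\le1$, its negative part has bounded mean. Along a subsequence, the event $Z<cL$ therefore has probability bounded away from zero. Condition on this event and apply Lemma 2.1. The result is a $(\lambda,s)$-spread system with information at most $c$, contradicting Proposition 5.1. ∎

In the geometric problems, one of the two spread hypotheses is unconditional. A localization supplies the missing conditional one.

**Proposition 5.2 (One unconditional hypothesis).** *Consider a system with bounded $B$ and constant $W$.*

1. *If $h(\Pi_r)\ge tr$ and $h([X]_r\mid\Pi)\ge sr$ for all $r$, then $\mathcal I(P;\Pi)\ge\Phi(s,t)$.*
2. *If $h(P_r)\ge tr$ and $h([A]_r\mid P)\ge\lambda r$ for all $r$, then $\mathcal I(P;\Pi)\ge\Psi(\lambda,t)$.*

*Proof.* The transposed equation $B^{\mathsf T}=X^{\mathsf T}(-A^{\mathsf T})+Y^{\mathsf T}$ exchanges the two statements, so we prove the first. Put $F(r)=\mathcal I(P_r;\Pi_r)$, and suppose that $F(1)<c<\Phi(s,t)$. Let $v$ be the least minimizer of $F(r)-cr$. Then $v>0$ and
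$$F(v)-F(u)<c(v-u)\qquad(0\le u<v).$$
Put $\lambda=t-c$, which is positive because $\Phi\le t$. We have
$$h([A]_v\mid P_v)=h(\Pi_v)-F(v)>\lambda v.$$
In particular $\lambda<qk$, and the definition of $\Phi$ gives $C(\lambda,s)>c$.

Let $u$ minimize $h([A]_r\mid P_v)-\lambda r$ on $[0,v]$. Then $u<v$. Rescale by (3) at levels $u,0,v$, with side variable $(\Pi_u,[X]_0)$. Since $(P_v,[A]_u)$ determines $\Pi_u$, the new system is $(\lambda,s)$-spread. Proposition 5.1 gives
$$C(\lambda,s)(v-u)\le\mathcal I(P_v;\Pi_v\mid\Pi_u)\le F(v)-F(u)<c(v-u),$$
a contradiction. ∎

## 6 Hausdorff dimension and sharpness

### 6.1 The lower bounds

Let $\mathcal H^s_\infty$ denote content defined by covers with dyadic cubes of side at most one. We use the discrete Frostman lemma [6] in the following form. If a bounded set has content $\mathcal H^s_\infty$ at least $\kappa$, then it contains a finite subset, with at most one point per $\delta$-cube, whose uniform law gives mass at most $2\rho^s/\kappa$ to each dyadic cube of side $\rho\in[\delta,1]$.

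To see this, take a maximal subset with at most $(\rho/\delta)^s$ points in each such cube. The maximal cubes holding at least half their quota cover the set. Hence the subset has at least $\kappa\delta^{-s}/2$ points.

*Proof of the lower bound in Theorem 1.2.* By lower semicontinuity, we may decrease each positive parameter $s,t$ slightly, so that the corresponding dimension hypothesis is strict.

Regard affine planes as linear subspaces of $\mathbb R^{d+1}$. For any pair $E\subset V$, a rational choice of coordinates $\mathbb R^j\oplus\mathbb R^k\oplus\mathbb R^q$ gives
$$E=\{(z,Xz,Yz)\},\qquad V=\{(z,x,Bz+Ax)\}.$$
In such a chart, containment is the equation $Y=AX+B$. There are countably many charts. We can therefore fix a bounded part of one chart, a number $\kappa>0$, and a subfamily of $\mathcal V$ with $t$-content at least $\kappa$, such that each of its members contains planes of $\mathcal E$ whose $X$-coordinates have $s$-content at least $\kappa$.

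Let $c>\dim\mathcal E$ and $L_0\ge2$. Cover the part of $\mathcal E$ in this chart by dyadic cubes of side at most $2^{-L_0}$, with $\sum\mathrm{side}^c\le1$. Pigeonholing twice gives $L\ge L_0$ and a subfamily of $t$-content at least $\kappa/L^2$. In each of its members, the planes covered by cubes of side $2^{-L}$ have $s$-content at least $\kappa/L^2$.

Use the discrete Frostman lemma to sample $(A,B)$ from this subfamily, and then $X$ from those planes. Let $L_0\to\infty$ and stabilize. We obtain $h(\Pi_r)\ge tr$, $h([X]_r\mid\Pi)\ge sr$, and $h(P)\le c$. By Proposition 5.2,
$$c\ge h(P\mid\Pi)+\mathcal I(P;\Pi)\ge s+\Phi(s,t).\qquad∎$$

*Proof of the lower bound in Theorem 1.3.* Again decrease the positive parameters slightly. After permuting coordinates, a subfamily of $\Omega$ of positive $\lambda$-content consists of row spaces of $(-A\ \ I_q)$ with bounded $A$. For each of them, $\pi_V$ is linearly equivalent to $(X,Y)\mapsto B=Y-AX$. Take a compactly supported probability measure $\mu$ on $K$ that gives mass $O(\rho^t)$ to balls of radius $\rho$.

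Let $c>\sup_V\dim\pi_VK$. Cover each image as above and pigeonhole twice. For arbitrarily large $L$, we find a family of matrices $A$ with $\lambda$-content at least a constant multiple of $L^{-2}$. Each of them maps a set of $\mu$-mass at least $L^{-2}$ into at most $2^{cL}$ cubes of side $2^{-L}$.

Sample $A$ by the discrete Frostman lemma and $(X,Y)\sim\mu$ independently. Condition on $B$ landing in these cubes, and stabilize. By Lemma 2.1, the second part of Proposition 5.2 applies, and $\mathcal I(P;[A]_1)=0$. Thus
$$\Psi(\lambda,t)\le\mathcal I(P;\Pi)\le h([B]_1\mid[A]_1)\le c.\qquad∎$$

### 6.2 The extremal examples

Take a minimizer in (1). Set $\alpha_{im}=\mathbf 1\{m\le\lambda_i\}$ and $\beta_{ml}=\mathbf 1\{m>k-s_l\}$. Lower one entry of each array so that the sums become $\lambda$ and $s$. If some pair has $\lambda_i+s_l=k+1$, use the entries $\alpha_{im},\beta_{ml}$ with $m=\lambda_i$ for this purpose. Then $\sum_{i,l}\max_m\alpha_{im}\oplus\beta_{ml}\le C(\lambda,s)$. For any $c\in[C(\lambda,s),qj]$, we can therefore choose numbers $\gamma_{il}\le1$ with
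$$\gamma_{il}\ge\max_m\ \alpha_{im}\oplus\beta_{ml},\qquad\sum\gamma_{il}=c.\tag{9}$$
Assign these exponents to the entries of $A,X,B$.

**Information.** Take $c=C(\lambda,s)$. Let the entries be independent, an entry of exponent $a$ being uniform on $2^{-\lfloor aL\rfloor}\mathbb Z\cap[0,1)$. By (9), either $\gamma_{il}=1$ or $Y_{il}$ lies on the same grid as $B_{il}$. Hence $P$ has $O(2^{(s+c)L})$ values, and $I(P;\Pi)\le cL+O(1)$.

The matrix $X$ is $s$-spread and independent of $\Pi$. Since $(A,P)$ determines $(A,X,B)$, we also have $\iota([A]_r,P)\ge(\lambda r+s+c)L-O(1)$. By (2), $A$ is $\lambda$-spread given $P$. This completes Theorem 1.1.

**Dimension.** Let $n_1<n_2<\cdots$ be integers whose successive ratios tend to infinity, and put $n_0=0$. Let $K_a\subset[0,1]$ consist of the numbers with a binary expansion that vanishes at all positions in $\bigcup_p(an_p,n_p]$. At least $ar-o(r)$ of the first $r$ digits are free. The measure with independent fair digits shows that $\dim\prod K_{a_e}\ge\sum a_e$.

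Each point of $K_a$ is within $2^{-n_p}$ of $2^{-\lfloor an_p\rfloor}\mathbb Z$. Suppose that the entries of $A,X,B$ lie in the sets $K_a$ given by their exponents. By (9), the values of $B\pm AX$ are then covered by $O(2^{cn_p})$ cubes of side $2^{-n_p}$.

For Theorem 1.2, choose $\lambda$ attaining $\Phi(s,t)$, and take $c=\Phi(s,t)\le qj$. The family of all these $(A,B)$ has dimension at least $\lambda+c\ge t$. Each member contains a family of planes $(X,AX+B)$ of dimension at least $s$. All these planes together have dimension at most $s+c$.

For Theorem 1.3, choose $s$ attaining $\Psi(\lambda,t)$, take $c=\Psi(\lambda,t)\le qj$, and assign the exponents $\gamma_{il}$ to $Y$. The set of all $(X,Y)$ has dimension at least $s+c\ge t$. The matrices $A$ form a set of dimension at least $\lambda$, and each gives an image $Y-AX$ of dimension at most $c$. This completes Theorems 1.2 and 1.3. ∎

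### 6.3 Explicit cases

**Consecutive dimensions.** If $k=1$ and $\lambda,s>0$, then every $\lambda_i$ and $s_l$ is $0$ or $1$. Thus $C(\lambda,s)=\lceil\lambda\rceil\lceil s\rceil-\theta$.

**All subflats.** If $s=kj$, then $C(\lambda,s)=j\lceil\lambda/k\rceil$. Write $t=(k+j)n+\tau$, with integer $n\ge0$ and $0<\tau\le k+j$. The $d_1$-planes contained in members of a $t$-dimensional family of $d_2$-planes then have dimension at least
$$j(k+n)+\min\{\tau,j\}.$$
This is a sharp Hausdorff-dimension analogue of the Kruskal–Katona theorem.

**Points.** Let $j=1$, and write $s=p+\sigma$ with integer $p\ge0$ and $0<\sigma\le1$. In (1), a row is counted only when $\lambda_i>k-p-1$, and a counted row can hold $p+1$ further units. Put $\lambda_0=q(k-p-1)$. Then $C=0$ for $\lambda\le\lambda_0$, and for integers $n\ge0$,
$$C\big(\lambda_0+(p+1)n+\nu,\ s\big)=n+\min\{1,\sigma+\nu\}\qquad(0<\nu\le p+1).\tag{10}$$
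Minimizing over $\lambda$ gives $\Phi=0$ for $t\le\lambda_0$, and
$$\Phi\big(s,\ \lambda_0+(p+2)n+\tau\big)=n+\min\{\tau,(\sigma+\tau)/2,1\}\qquad(0<\tau\le p+2).$$
Thus $s+\Phi$ is the index of [7, Definition 11].

Finally, let $K\subset\mathbb R^{k+q}$ be Borel of dimension $t$, and let $(t-k)_+<c\le\min\{t,q\}$. Put $p=\lfloor t-c\rfloor$, $\sigma_0=t-c-p$, and $n=\lceil c\rceil-1$. Then
$$\dim\{V:\dim\pi_VK<c\}\le qk-(p+1)(q-n)+(c-n-\sigma_0)_+.$$
Otherwise, for some $c'<c$, the set $\{V:\dim\pi_VK\le c'\}$ would have a dimension $\lambda$ exceeding the right side. Theorem 1.3 would supply $s>t-c$ with $C(\lambda,s)<c$, contrary to (10) and monotonicity. The proof of Theorem 1.3 uses the Borel hypothesis only through Frostman's lemma, so the bound also holds for analytic sets. It is the bound conjectured in [2], where matching examples are given.
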